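\documentclass[fleqn,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{notation}{Notation}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jo}{\mathrm{joint}}
\newcommand{\si}{\mathrm{sign}}
\newcommand{\bu}{\mathrm{bucket}}

\title{How Much Independence Does the Hashing Trick Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature hashing reduces the dimension of a vector $x$ by giving each coordinate a random sign and adding it to one of $m$ random buckets. Freksen, Kamma and Larsen (2018) found, up to constants, the largest ratio $\|x\|_\infty/\|x\|_2$ for which this preserves $\|x\|_2^2$ to within $1\pm\eps$ with probability $1-\delta$. Their analysis uses $\Theta(\log(1/\delta))$-wise independent hash values.

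We determine how far this requirement can be lowered. For $\eps\le1/4$, and throughout the range of their tradeoff, we prove matching upper and lower bounds on the independence needed from the sign function, from the bucket function, and from a single function that supplies both. The three answers are different. A single function needs independence $\Theta\big(\log\frac1\delta\big/\log\frac{\eps^2m}{\log(1/\delta)}\big)$. In this model, and for the signs, there is an all-or-nothing threshold in $m$, which we locate up to an absolute constant: above it the whole tradeoff survives, and below it arbitrarily flat vectors fail. For the buckets, flatness of the input can replace independence, and we find the rate at which it does so. The upper bounds are out of reach of the moment method, and rest on a new tail inequality.
\end{abstract}

\section{Introduction}

Random linear maps are the standard means of shrinking high-dimensional data while keeping its Euclidean geometry. By the lemma of Johnson and Lindenstrauss~\cite{JL84}, there is a random matrix $A$ with $m=O(\eps^{-2}\ln(1/\delta))$ rows under which each fixed non-zero $x\in\R^n$ satisfies
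\begin{equation}\label{eq:goal}
\Pr\big[\,\big|\|Ax\|_2^2-\|x\|_2^2\big|\ge\eps\|x\|_2^2\,\big]\le\delta\;.
\end{equation}

\paragraph{Feature Hashing.}
The construction of Weinberger et al.~\cite{WDL09} is specified by a \emph{bucket function} $h:[n]\to[m]$ and a \emph{sign function} $\sigma:[n]\to\{-1,1\}$. The $i$th column of $A$ is $\sigma_ie_{h(i)}$, and we call the indices $i$ \emph{keys}. Such a sparse matrix needs some flatness from its input. Freksen, Kamma and Larsen~\cite[Theorem 2]{FKL18} determined how much. Write $p=\ln(1/\delta)$, let $C$ be a large constant, and suppose that
\begin{equation}\label{eq:range}
\eps\le\frac14\;,\qquad\delta\le\frac12\;,\qquad\frac{Cp}{\eps^2}\le m<\frac{2}{\eps^2\delta}\;.
\end{equation}
For fully random $h$ and $\sigma$, the largest $\nu$ such that \eqref{eq:goal} holds whenever $\|x\|_\infty\le\nu\|x\|_2$ is $\Theta(\nu_*)$, where
\[
\nu_*=\sqrt\eps\cdot\min\left\{\frac{L_1}{p},\sqrt{\frac{L_2}{p}}\right\},\qquad
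L_1=\ln\frac{\eps m}{p}\;,\qquad L_2=\ln\frac{\eps^2m}{p}\;.
\]

\paragraph{Limited Independence.}
Much of the appeal of feature hashing is that $A$ is never stored. The functions $h$ and $\sigma$ must then have short descriptions, so they cannot be fully random. A random function is \emph{$d$-independent} if its values on any set of at most $d$ keys are independent and uniform. With polynomial hashing, both the description and the evaluation time grow linearly in $d$. The proof in \cite{FKL18} bounds a moment of order $p$, and so it works for $d=\Theta(p)$. Each key then costs $\Theta(p)$ operations to hash and just one to add to its bucket. We ask how small $d$ can be made, and what is left of the tradeoff when $d$ is smaller still.

\subsection{Main results}

We consider three ways of limiting the independence to $d$.
\begin{enumerate}
\item In the \emph{joint} model, the single function $i\mapsto(h(i),\sigma_i)$ is $d$-independent.
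\item In the \emph{sign} model, $\sigma$ is $d$-independent, and $h$ is fully random and independent of $\sigma$.
\item In the \emph{bucket} model, $h$ is $d$-independent, and $\sigma$ is fully random and independent of $h$.
\end{enumerate}
Fix $m,\eps,\delta$. In each model let $P_d(\nu)$ be the supremum of the probability in \eqref{eq:goal} over all $n$, all allowed distributions, and all non-zero $x$ with $\|x\|_\infty\le\nu\|x\|_2$. Let $D(\nu)$ be the least $d\ge1$ with $P_d(\nu)\le\delta$, and let $\nu_d$ be the supremum of the $\nu\in(0,1]$ with $P_d(\nu)\le\delta$, or $0$ if there is none. A superscript names the model. From now on $C$ is a sufficiently large absolute constant, and all constants hidden in asymptotic notation are absolute.

\begin{theorem}\label{th:main}
Assume \eqref{eq:range} and let $0<\nu\le\nu_*/C$. Then
\begin{align*}
D^{\jo}(\nu)&=\Theta\left(\frac{p}{\ln\frac{\eps^2m}{p}}\right),\qquad\qquad
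D^{\si}(\nu)=\Theta\left(1+\frac{p}{\ln\frac{\eps m}{p}}\right),\\
D^{\bu}(\nu)&=\Theta\left(1+\frac{p}{\ln\big(\frac{\eps m}{p}+\frac{\eps}{\nu^2p^2}\big)}+\frac{p}{\ln\big(\frac{\eps^2m}{p}+\frac{\eps}{\nu^2p}\big)}\right).
\end{align*}
\end{theorem}

The two logarithms in $\nu_*$ thus have a second role: $L_1$ governs the independence of the signs, and $L_2$ that of a single hash function. At the optimal dimension $m=\Theta(p/\eps^2)$, a single function needs independence $\Theta(p)$ however flat the input is. On the other hand, if $\delta=\eps^{O(1)}$ then constant independence is enough for the signs. If also $m\ge\eps^{-2-\Omega(1)}$, then one function of constant independence delivers the whole tradeoff. The proof also shows that in the last two bounds the fully random function can be replaced by an $O(p)$-independent one.

Our second theorem fixes $d$ and gives the exact power of $\delta$.

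\begin{theorem}\label{th:fixed}
Assume \eqref{eq:range} and let $1\le d\le p$.
\begin{enumerate}
\item[(a)] Let $4\mid d$. Then $\nu_d^{\jo}=\Theta(\nu_*)$ if $m\ge C\,d\,\delta^{-4/d}/\eps^2$, and $\nu_d^{\jo}=0$ if $m\le d\,\delta^{-4/d}/(C\eps^2)$.
\item[(b)] Let $2\mid d$. Then $\nu_d^{\si}=\Theta(\nu_*)$ if $m\ge C\,d\,\delta^{-2/d}/\eps$, and $\nu_d^{\si}=0$ if $m\le d\,\delta^{-2/d}/(C\eps)$.
\item[(c)] Let $4\mid d$. Then $\nu_d^{\bu}$ is $\Omega(\sqrt\eps\,\delta^{1/d}/p^{3/2})$ and $O(\sqrt\eps\,\delta^{1/d}\cdot\eps^2m)$.
\item[(d)] If $m\le1/(C\eps^2\delta)$, then $\nu_2^{\bu}=\Theta(\eps\sqrt\delta)$.
\end{enumerate}
\end{theorem}

In the first two models a constant factor in $m$ separates the full guarantee from no guarantee. In the bucket model the loss is gradual. At the optimal dimension, part (c) says that the admissible ratio is $\sqrt\eps\,\delta^{1/d}$ up to powers of $\ln(1/\delta)$.

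The lower bounds concern the worst $d$-independent distribution, and say nothing about a particular family such as polynomials. One may also ask for $h$ and $\sigma$ to be both $d$-independent and independent of each other. The required $d$ then lies between $\max\{D^{\si},D^{\bu}\}$ and $D^{\jo}$. These have the same order when, for example, $\eps$ is constant or $\nu^2\ge1/(\eps m)$. We do not settle this fourth model in general.

\paragraph{Proof Technique.}
Both theorems follow from estimates of $P_d(\nu)$.

\begin{notation}
Denote $M=\eps^2m$, $u=\eps/\nu^2$, $u_*=\eps/\nu_*^2=\max\{p^2/L_1^2,\,p/L_2\}$, and
\[
\Lambda_1=\ln\Big(\frac{\eps m}{p}+\frac{u}{p^2}\Big)\;,\qquad\Lambda_2=\ln\Big(\frac Mp+\frac up\Big)\;.
\]
For $a\in\R^n$ let $X(a)=\|Aa\|_2^2-\|a\|_2^2=\sum_{i\ne i'}\one_{h(i)=h(i')}\sigma_i\sigma_{i'}a_ia_{i'}$.
\end{notation}

\begin{lemma}\label{l:upper}
Assume \eqref{eq:range}.
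\begin{enumerate}
\item[(a)] If $u\ge Cu_*$ and $d$ is even, then $P_d^{\si}(\nu)\le\delta/2+(2d/(\eps m))^{d/2}$.
\item[(b)] If $u\ge\max\{Cu_*,M\}$, then $P_d^{\bu}(\nu)\le\delta$ for some $d=O(1+p/\Lambda_1+p/\Lambda_2)$.
\item[(c)] If $4\mid d$, $d\le p$ and $u\ge Cp^3\delta^{-2/d}$, then $P_d^{\bu}(\nu)\le\delta$.
\item[(d)] If $u\ge C/(\eps\delta)$, then $P_2^{\bu}(\nu)\le\delta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:lower}
There is a constant $c>0$ such that the following hold for $\eps\le1/4$, $1\le d\le cM$ and $\nu>0$.
\begin{enumerate}
\item[(a)] $P_d^{\jo}(\nu)\ge(cd/M)^{d/4}$ if $d$ is even.
\item[(b)] $P_d^{\si}(\nu)\ge(cd/(\eps m))^{d/2}$.
\item[(c)] $P_d^{\bu}(\nu)\ge(cd/(\eps m))^{d}\,(1+u/d^2)^{-d/2}$.
\item[(d)] $P_d^{\bu}(\nu)\ge(cd/M)^{d}\,(1+u/d)^{-d/2}$.
\item[(e)] $P_2^{\bu}(k^{-1/2})\ge c/(\eps^2k)$ for every positive multiple $k$ of $m$.
\end{enumerate}
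\end{lemma}

For the lower bounds we hide a bad event inside a $d$-independent distribution. The main task is to choose which part of a fully random matrix to resample, so that the event is as hard as possible to detect from $d$ keys. In (a) we resample only $m$ bits, each of which takes two keys to observe. In (c) and (d) we merge buckets, creating either one overloaded bucket or many collisions.

\paragraph{Previous Results.}
For $m\ge2/(\eps^2\delta)$, Chebyshev's inequality gives \eqref{eq:goal} with $2$-independent $h$ and $4$-independent $\sigma$ \cite{CCF04,TZ12}. For smaller $m$, Dasgupta, Kumar and Sarl\'os~\cite{DKS10} asked whether bounded independence is enough. Kane and Nelson~\cite{KN10} showed that independence $O(\ln(m/\delta))$ for $h$ and $O(p)$ for $\sigma$ suffices for flat enough vectors. They, and Braverman, Ostrovsky and Rabani~\cite{BOR10}, also gave bounds using independence $O(p)$ for both. The moment bounds of \cite{FKL18} extend this to the optimal range $\nu=O(\nu_*)$. We know of no earlier analysis of that range with independence $o(p)$, and of no earlier matching lower bounds.

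\paragraph{Key Tool: Certifying Large Distortion.}
Moments cannot give Theorem~\ref{th:main}. Take $\delta=M^{-2}$, so that $u_*$ and $D^{\jo}$ are both $O(1)$, and let $u$ be a large constant. For the unit vector $x$ with $k=u/\eps$ equal entries and for even $r$, single collisions already give $\E X(x)^r\ge\binom k2m^{-1}(2/k)^r\ge\eps^rM^{-1}(2/u)^r$. So Markov's inequality needs $r=\Omega(p)$. We replace $X^r$ by products of elementary symmetric polynomials, and obtain the following inequality.

\begin{theorem}\label{th:tool}
There is a constant $K$ such that the following holds. Let $\|a\|_\infty\le1$ and $\|a\|_2^2\le k$, let $j\le m$ be a positive integer, and let $U\ge Kj$. Suppose either that $i\mapsto(h(i),\sigma_i)$ is $4j$-independent, or that $h$ is $2j$-independent, $\sigma$ is $4j$-independent and the two are independent. Then
\[
\Pr[\,|X(a)|\ge U\,]\le\left(\frac{Kjk^2}{mU^2}\right)^{j}+6^j\left(\frac{Kjk}{mU}\right)^{\sqrt U/42}.
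\]
\end{theorem}

\subsection{Related Work}

Jagadeesan~\cite{J19} extended the tradeoff of \cite{FKL18} to the sparse transforms of Kane and Nelson~\cite{KN14}. Clarkson and Woodruff~\cite{CW09} proved that dense sign matrices with $O(p)$-independent entries satisfy \eqref{eq:goal}. Our proof of Lemma~\ref{l:lower}(a) also applies to dense matrices, and shows that their bound is tight at the optimal dimension. Specific fast hash functions are analyzed in \cite{DKT17,HT23}. The independence required by other applications has been determined in, for example, \cite{PT16,CHLW26}.

We use several ideas from earlier work. Elementary symmetric polynomials were used for tail bounds under limited independence by Schmidt, Siegel and Srinivasan~\cite{SSS95}; see Gopalan and Yehudayoff~\cite{GY14} for variables of both signs. Conditioning on $h$ and applying the Hanson--Wright inequality follows \cite{KN10}. Lemma~\ref{l:plant} below is the duality and hypercontractivity argument of O'Donnell and Zhao~\cite{OZ18}, written for a general alphabet.

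\section{Certifying Large Distortion}

This section proves Theorem~\ref{th:tool}. For a real vector $z$, let $z^2$ be its entrywise square. Let $q_\ell(z)$ be the sum of $z_{i_1}\cdots z_{i_\ell}$ over ordered tuples of distinct indices, with $q_0=1$. For $\ell\ge1$ define the non-negative polynomial
\[
\Psi_\ell(z)=q_\ell(z)^2+\ell^\ell q_\ell(z^2)\;,
\]
and let $\Psi_0=1$.

\begin{lemma}\label{l:psi}
Let $\ell\ge1$ and $s>0$. If $\|z\|_\infty\le s/(6\ell)$ and $\max\{|q_1(z)|,\|z\|_2\}\ge s$, then $\Psi_\ell(z)\ge(s/6)^{2\ell}$.
\end{lemma}

\begin{proof}
If $\|z\|_2^2\ge s^2/(16\ell)$, then choosing the indices one at a time gives
\[
q_\ell(z^2)\ge\big(\|z\|_2^2-\ell\|z\|_\infty^2\big)^\ell\ge\big(s^2/(36\ell)\big)^\ell\;,
\]
which is enough. Otherwise $|q_1(z)|\ge s$, and we may assume $q_1(z)\ge s$. Let $z^I$ be $z$ with the entries in $I$ deleted. We show by induction on $r\ge1$ that
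\[
q_r(z^I)\ge\tfrac s2\,q_{r-1}(z^I)>0\qquad\text{whenever }|I|+r\le\ell\;.
\]
The case $r=1$ holds because $q_1(z^I)\ge5s/6$. For $r\ge2$ and $i\notin I$, the induction hypothesis gives
\[
q_{r-1}(z^I)=q_{r-1}(z^{I\cup\{i\}})+(r-1)z_i\,q_{r-2}(z^{I\cup\{i\}})\ge\tfrac s3\,q_{r-2}(z^{I\cup\{i\}})>0\;.
\]
Hence
\[
q_r(z^I)=q_1(z^I)q_{r-1}(z^I)-(r-1)\sum_{i\notin I}z_i^2\,q_{r-2}(z^{I\cup\{i\}})\ge\Big(\frac{5s}6-\frac{3s}{16}\Big)q_{r-1}(z^I)\;.
\]
This completes the induction, and it follows that $q_\ell(z)\ge(s/2)^\ell$.
\end{proof}

\paragraph{The Certificates.}
For $b\in[m]$ let $y_b\in\R^n$ have entries $\one_{h(i)=b}\sigma_ia_i$, and let $Z_b=q_2(y_b)$. Then $X(a)=\sum_bZ_b$. Set
\[
\mu=\frac km\;,\qquad\tau=\frac{U}{12j}\;,\qquad\theta=\frac{102\mu}{\tau}=\frac{1224\,jk}{mU}\;,\qquad\varphi=\frac mj\,\theta^2=\frac{1224^2\,jk^2}{mU^2}\;.
\]
We take $K$ large enough that $\tau\ge288$. A \emph{pattern} consists of a set $H\subseteq[m]$, integers $t_b\ge1$ for $b\in H$, and an integer $t_0\ge0$, such that $t_0+\sum_{b\in H}t_b\le j$. Its \emph{certificate} is
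\[
f=\frac{\Psi_{t_0}\big((Z_b)_{b\notin H}\big)}{(U/12)^{2t_0}}\cdot\prod_{b\in H}\frac{\Psi_{2t_b}(y_b)}{(t_b\tau/36)^{2t_b}}\ge0\;.
\]
A pattern is \emph{full} if $t_0+\sum_{b\in H}t_b=j$. It is \emph{deep} if $t_0=0$ and $\sum_{b\in H}(t_b-1)\ge\sqrt U/84$.

\begin{lemma}\label{l:cover}
If $|X(a)|\ge U$, then some full or deep pattern has $f\ge1$.
\end{lemma}

\begin{proof}
Let $s_b=\max\{|q_1(y_b)|,\|y_b\|_2\}$. Since $Z_b=q_1(y_b)^2-\|y_b\|_2^2$, we have $|Z_b|\le s_b^2$. Let $H^*=\{b:s_b^2>\tau\}$, and for $b\in H^*$ let
\[
t_b^*=\big\lfloor\min\{s_b^2/\tau,\;s_b/12\}\big\rfloor\ge1\;.
\]
For $1\le t\le t_b^*$, Lemma~\ref{l:psi} gives $\Psi_{2t}(y_b)\ge(s_b^2/36)^{2t}\ge(t\tau/36)^{2t}$. So the factor of $b$ in $f$ is at least $1$ whenever $t_b\le t_b^*$.

If $\sum_{b\in H^*}t_b^*\ge j$, choose $H\subseteq H^*$ and $t_b\le t_b^*$ with sum $j$, and let $t_0=0$. This is a full pattern with $f\ge1$. Otherwise take $H=H^*$ and $t_b=t_b^*$. If $|\sum_{b\notin H}Z_b|\ge U/2$, let $t_0=j-\sum_{b\in H}t_b$. For $b\notin H$ we have $|Z_b|\le\tau\le U/(12t_0)$, so Lemma~\ref{l:psi} with $s=U/2$ shows that the first factor of $f$ is at least $1$ as well.

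In the remaining case $\sum_{b\in H}s_b^2\ge U/2$, and we let $t_0=0$. By the definition of $t_b^*$ we have $s_b^2\le\max\{2t_b\tau,(24t_b)^2\}$. For $t_b=1$ this maximum is $2\tau$, and for $t_b\ge2$ we have $24t_b\le48(t_b-1)$. Therefore
\[
\frac U2\le\sum_{b\in H}\Big(2t_b\tau+48^2(t_b-1)^2\Big)\le\frac U6+48^2\Big(\sum_{b\in H}(t_b-1)\Big)^2.
\]
Since $48\sqrt3<84$, the pattern is deep.
\end{proof}

\begin{lemma}\label{l:cost}
Every pattern has $\E f\le\varphi^{t_0}\prod_{b\in H}\theta^{2t_b}$.
\end{lemma}

\begin{proof}
The certificate has degree at most $4j$ in the entries of the $y_b$, so each of its monomials involves at most $4j$ keys. Under either hypothesis of Theorem~\ref{th:tool} we may therefore compute $\E f$ as if $h$ were $2j$-independent and $\sigma$ were fully random and independent of $h$.

Condition on $h$. The factors of $f$ depend on disjoint sets of signs, and so are independent. If $z$ has independent entries of mean zero, and $v$ is the vector of their variances, then $\E\Psi_\ell(z)=(\ell!+\ell^\ell)q_\ell(v)\le2\ell^\ell q_\ell(v)$ for $\ell\ge1$. This applies to $y_b$, whose variances are $y_b^2$. It also applies to $(Z_b)_{b\notin H}$, whose variances are $2q_2(y_b^2)$.

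Now average over $h$. For distinct buckets $b$ and integers $\ell_b$ with sum at most $2j$,
\[
\E\prod_bq_{\ell_b}(y_b^2)\le\prod_b\mu^{\ell_b}\;,
\]
because a monomial that places one key in two buckets vanishes, and every other monomial involves $\sum_b\ell_b$ distinct keys. Hence $\E f$ is at most the product of
\[
\frac{2(2t_b\mu)^{2t_b}}{(t_b\tau/36)^{2t_b}}\le\theta^{2t_b}\quad(b\in H)\qquad\text{and, if $t_0\ge1$,}\qquad\frac{2(2t_0\mu^2m)^{t_0}}{(U/12)^{2t_0}}\le\varphi^{t_0}\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tool}]
We may assume $\varphi\le1$, since the bound is trivial otherwise. Then $\theta\le1$ too. There are at most $2^jm^i/i!$ full patterns with $|H|=i$, and the same bound holds for deep patterns. A full pattern has $i\le j-t_0$, so $m\ge j$ gives
\[
m^i\,\E f\le j^i(m/j)^{j-t_0}\theta^{2(j-t_0)}\varphi^{t_0}=j^i\varphi^j\;.
\]
A deep pattern has $m^i\,\E f\le m^i\theta^{2i}\theta^{\sqrt U/42}\le j^i\theta^{\sqrt U/42}$. By Lemma~\ref{l:cover}, summing over all these patterns gives
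$\Pr[|X(a)|\ge U]\le(2e)^j\big(\varphi^j+\theta^{\sqrt U/42}\big)$.
\end{proof}

\section{Bounding \texorpdfstring{$D(\nu)$ and $\nu_d$}{the Independence and the Ratio}}\label{sec:main}

Here we derive Theorems~\ref{th:main} and~\ref{th:fixed} from Lemmas~\ref{l:upper} and~\ref{l:lower}, which are proved in Section~\ref{sec:prob}. The constant $C$ is chosen after all other constants. By \eqref{eq:range}, we have $L_1\ge L_2\ge\ln C$ and $2e^p>Cp$. So $L_1$, $L_2$ and $p$ exceed any constant that we need, and $L_2\le p$.

\paragraph{Sufficiency.}
Let $k=\nu^{-2}=u/\eps$. If $j\le p/2$ and $U\ge u\ge Cp^2/L_1^2$, then $Kjk/(mU)\le Ke^{-L_1}\le e^{-L_1/2}$. The second term in Theorem~\ref{th:tool} is then negligible:
\begin{equation}\label{eq:second}
6^j\left(\frac{Kjk}{mU}\right)^{\sqrt U/42}\le e^p\,e^{-L_1\sqrt u/84}\le\delta^2\;.
\end{equation}
Let $\nu\le\nu_*/C$, so that $u\ge Cu_*$, and let $j_0=\lceil4p/L_2\rceil$. Then $j_0\le5p/L_2\le\min\{p/2,\,u/K\}$. For a unit vector $x$ with $\|x\|_\infty\le\nu$, apply Theorem~\ref{th:tool} to $a=x/\nu$ and $U=u$. For all $j\le j_0$ this gives
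\begin{equation}\label{eq:joint}
\max\big\{P_{4j}^{\jo}(\nu),\,P_{2j}^{\bu}(\nu)\big\}\le(Kj/M)^j+\delta^2\;.
\end{equation}
For $j=j_0$ the right side is at most $e^{-L_2j_0/2}+\delta^2\le2\delta^2\le\delta$. Thus $D^{\jo}(\nu)$ and $D^{\bu}(\nu)$ are $O(p/L_2)$. If $u\le M$ then $\Lambda_2\le2L_2$, and this proves the upper bound on $D^{\bu}(\nu)$. If $u>M$, that bound is Lemma~\ref{l:upper}(b). For the signs take $d=2\lceil4p/L_1\rceil\le p$. Then $(2d/(\eps m))^{d/2}\le e^{-L_1d/4}\le\delta^2$, and Lemma~\ref{l:upper}(a) gives $D^{\si}(\nu)\le d$.

\paragraph{Necessity.}
For $d\le p$, the bounds (a)--(d) of Lemma~\ref{l:lower} apply. Each is at least
\[
\exp\big(-O(d\Lambda+d\ln(p/d))\big)\;,\qquad\text{with $\Lambda=L_2,\,L_1,\,\Lambda_1,\,\Lambda_2$ respectively.}
\]
If $d\le\gamma p/\Lambda$ for a small constant $\gamma$, then $d\Lambda+d\ln(p/d)\le(\gamma+\gamma\ln(1/\gamma))p$, and the bound exceeds $\delta$. Since $P_d(\nu)$ is non-increasing in $d$ and $D(\nu)\ge1$, we get $D(\nu)=\Omega(1+p/\Lambda)$ in the corresponding model. This proves Theorem~\ref{th:main}.

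\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Every model allows fully random hashing, so $\nu_d=O(\nu_*)$ by \cite[Theorem 2]{FKL18}.

For (a), suppose that $M\ge Cd\delta^{-4/d}$. Then \eqref{eq:joint} with $j=\min\{d/4,j_0\}$ gives $P_d^{\jo}(\nu_*/C)\le\delta$. If instead $M\le d\delta^{-4/d}/C$, then Lemma~\ref{l:lower}(a) gives $P_d^{\jo}(\nu)\ge(cC)^{d/4}\delta>\delta$ for every $\nu>0$. Part (b) follows in the same way from Lemmas~\ref{l:upper}(a) and~\ref{l:lower}(b).

The first bound in (c) is Lemma~\ref{l:upper}(c). For the second, let $y=(cd/M)\delta^{-1/d}$. If $y\ge2$, take $u=dy^2/2$. Then $1+u/d<y^2$, and Lemma~\ref{l:lower}(d) gives failure probability above $\delta$. So $\nu_d^{\bu}\le\sqrt{\eps/u}=O(\sqrt\eps\,\delta^{1/d}M)$. If $y<2$, then $\delta^{1/d}M=\Omega(1)$, and the bound follows from $\nu_*\le\sqrt\eps$.

For (d), Lemma~\ref{l:upper}(d) gives $\nu_2^{\bu}\ge\eps\sqrt{\delta/C}$. Conversely, $m$ has a multiple $k$ between $1/(2C\eps^2\delta)$ and $1/(C\eps^2\delta)$. By Lemma~\ref{l:lower}(e), $\nu_2^{\bu}\le k^{-1/2}=O(\eps\sqrt\delta)$.
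\end{proof}

\section{Bounding the Failure Probability}\label{sec:prob}

For a random variable $Y$ we write $\|Y\|_r=(\E|Y|^r)^{1/r}$. Both bounds for the sign model use the following decomposition. If $x$ is a unit vector and $y_i=\sigma_ix_i$, then
\begin{equation}\label{eq:split}
X(x)=X_0+\frac{(\sum_iy_i)^2-1}{m}\;,\qquad X_0=\sum_{i\ne i'}y_iy_{i'}\Big(\one_{h(i)=h(i')}-\frac1m\Big)\;.
\end{equation}

\subsection{Upper Bounding \texorpdfstring{$P_d(\nu)$}{the Failure Probability}}

Fix a unit vector $x$ with $\|x\|_\infty\le\nu$, and an even integer $r\in[2p,3p]$.

\begin{proof}[Proof of Lemma~\ref{l:upper}(a)]
Condition on $\sigma$. Independently for each $i$, let $\zeta_i$ be $e_{h(i)}$ with probability $1/2$, and otherwise let it be $-e_b$ for a fresh uniform $b\in[m]$. The $\zeta_i$ are the columns of a fully random feature hashing matrix. Let $X'=\sum_{i\ne i'}y_iy_{i'}\langle\zeta_i,\zeta_{i'}\rangle$ be its error on $y$. For $i\ne i'$ we have $\E[\langle\zeta_i,\zeta_{i'}\rangle\mid h]=\frac14(\one_{h(i)=h(i')}-\frac1m)$. So $X_0=4\E[X'\mid h]$, and $\|X_0\|_r\le4\|X'\|_r$.

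Let $\kappa=\|x\|_\infty^{-2}\ge u/\eps$. Since $r\le m/4$, \cite[Lemma 3]{FKL18} bounds $\|X'\|_r$ by a constant times the largest of
\[
\sqrt{\frac rm}\;,\qquad\frac{r^2}{\kappa\ln^2(emr/\kappa)}\ \ (\text{if }\kappa<mr)\;,\qquad\frac{r}{\kappa\ln(emr/\kappa^2)}\ \ (\text{if }\kappa^2<mr)\;.
\]
The first term is at most $\eps\sqrt{3/C}$. The second is $\eps/(s\ln^2(eR/s))$, where $R=\eps m/r$ and $s=\eps\kappa/r^2\ge C/(9L_1^2)$. It is at most $\eps/\sqrt R$ if $s\ge\sqrt R$, and is $O(\eps/C)$ otherwise. The third is $\eps/(s\ln(eR/s^2))$, where now $R=M/r$ and $s=\eps\kappa/r\ge C/(3L_2)$. It is at most $\eps/R^{1/4}$ if $s\ge R^{1/4}$, and is $O(\eps/C)$ otherwise. In both cases $R\ge C/3$. Hence $\|X_0\|_r\le\eps/(2e)$, and $\Pr[|X_0|\ge\eps/2]\le e^{-r}\le\delta/2$.

If $|X_0|<\eps/2$ and $|X(x)|\ge\eps$, then \eqref{eq:split} and $1/m<\eps/2$ force $(\sum_iy_i)^2>\eps m/2$. For $d$-independent signs $\E(\sum_iy_i)^d\le d^{d/2}$, so this has probability at most $(2d/(\eps m))^{d/2}$.
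\end{proof}

We turn to the bucket model. Let $a=x/\nu$ and $w_i=a_i^2\le1$, so that $\sum_iw_i=k=u/\eps$. Let $\mu=k/m=u/(\eps m)$, and note that $k^2/m=u^2/M$. For $S\subseteq[n]$ and a small constant $\eta>0$ define
\[
F=\sum_{i\ne i'}\one_{h(i)=h(i')}w_iw_{i'}\;,\qquad W_b(S)=\sum_{i\notin S}\one_{h(i)=b}\,w_i\;,\qquad V=\frac{\eta u^2}{p}\;,\qquad T=\frac{\eta u}{p}\;.
\]
We use the Hanson--Wright inequality \cite{HW71,RV13}. For a symmetric matrix $B$ with zero diagonal and fully random signs, it states that
\[
\Pr[|\sigma^TB\sigma|\ge t]\le2\exp\big(-\Omega(\min\{t^2/\|B\|_F^2,\;t/\|B\|\})\big)\;,
\]
and therefore $\|\sigma^TB\sigma\|_r=O(\sqrt r\|B\|_F+r\|B\|)$. Given $h$, the terms of $X(a)$ with both keys outside $S$ make up such a form, with $\|B\|_F^2\le F$. The block of $B$ for bucket $b$ is a difference of two positive semidefinite matrices of norm at most $W_b(S)$, so $\|B\|\le\max_bW_b(S)$.

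\begin{claim}\label{c:good}
Fix $h$. If $F\le V$, and some $S$ with $|S|\le\sqrt u/2$ has $\max_bW_b(S)\le T$, then $\Pr_\sigma[|X(a)|\ge u]\le\delta/2$.
\end{claim}

\begin{proof}
The terms with both keys in $S$ total at most $|S|^2\le u/4$ in absolute value. Given the signs on $S$, the terms with exactly one key in $S$ are a linear form in the other signs. Its squared coefficients sum to at most $4\sum_b|S\cap h^{-1}(b)|^2W_b(S)\le uT=V$. By Khintchine's inequality its $r$th norm is at most $\sqrt{rV}$. The terms with no key in $S$ have $r$th norm $O(\sqrt{rV}+rT)$. The last two parts together have $r$th norm $O(\sqrt\eta\,u)$, and we fix $\eta$ so that this is at most $u/(2e)$. They then exceed $u/2$ in absolute value with probability at most $e^{-r}\le\delta/2$.
\end{proof}

The statistic $F$ involves no signs. To bound it with Theorem~\ref{th:tool}, we make signs out of the buckets.

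\begin{claim}\label{c:frob}
If $h$ is $4j$-independent, $j\le p/2$ and $u\ge C\max\{p,\,p^2/L_1^2\}$, then $\Pr[F>V]\le8(p/u)^{2j}+8\delta^2$.
\end{claim}

\begin{proof}
Give each key an independent fair bit $\gamma_i$, and let $\Pi:[m]\times\{0,1\}\to[m]\times\{-1,1\}$ be an independent uniform bijection. Then $i\mapsto\Pi(h(i),\gamma_i)$ is a $4j$-independent choice of buckets and signs. Let $X'$ be its error on the vector $w$.

A pair of keys with $(h(i),\gamma_i)=(h(i'),\gamma_{i'})$ contributes $w_iw_{i'}$ to $X'$. Any other pair contributes $-w_iw_{i'}$ with probability $1/(2m-1)$, and zero otherwise. So $X'\le F$ always, and $\E[X'\mid h]\ge F/2-k^2/m$. If $F>V$, then this is at least $F/4$, because $V\ge4u^2/M$. In that case $\Pr[X'\ge F/8\mid h]\ge1/8$. It follows that $\Pr[F>V]\le8\Pr[X'\ge V/8]$.

Apply Theorem~\ref{th:tool} to $w$, which has $\|w\|_2^2\le k$, with $U=V/8\ge u\ge Kj$. Here $Kjk^2/(mU^2)=64Kjp^2/(\eta^2Mu^2)\le(p/u)^2$, and \eqref{eq:second} bounds the second term.
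\end{proof}

\begin{claim}\label{c:load}
Let $h$ be $d$-independent.
\begin{enumerate}
\item[(i)] Let $R,\ell$ be positive integers with $R\ell\le d$ and $\ell\le T/2$. Except with probability $(m(2\mu/T)^\ell)^R$, some $S$ with $|S|\le(R-1)\ell$ has $\max_bW_b(S)\le T$.
\item[(ii)] If $d$ is even and $4\le d\le\min\{p,T/2\}$, then
$\Pr[\max_bW_b(\emptyset)>T]\le\min\{m(p^2/u)^{d/2},\,(p^3/u)^{d/2}\}$.
\end{enumerate}
\end{claim}

\begin{proof}
(i) Consider sequences of $R\ell$ distinct keys, cut into $R$ consecutive blocks of length $\ell$, such that $h$ is constant on each block. Let $Y$ be the sum of $\prod w_i$ over these sequences. Then $\E Y\le(m\mu^\ell)^R$. Suppose that no suitable $S$ exists. After any choice of fewer than $R$ blocks, some bucket holds unused keys of total weight above $T$. The choices for the next block then have total weight at least $(T-\ell)^\ell$. So $Y\ge(T/2)^{R\ell}$, and Markov's inequality applies.

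(ii) We first bound the probability by $m(24d\mu/T^2)^{d/2}$. For $\mu\le d$ this follows from (i) with $R=1$ and $\ell=d$. For $\mu>d$, we use the inequality of Bellare and Rompel~\cite{BR94}: for even $d\ge4$, a sum of $d$-wise independent variables in $[0,1]$ deviates from its mean $\mu$ by at least $t$ with probability at most $8((d\mu+d^2)/t^2)^{d/2}$. We take $t=T/2\ge\mu$ and a union bound over the buckets.

Now $24d\mu/T^2=24dp^2/(\eta^2\eps mu)\le p^2/u$, which gives the first bound. The second follows from $m\le m^{d/4}$ and $24d\mu\sqrt m/T^2=24dp^2/(\eta^2\sqrt M\,u)\le p^3/u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:upper}(b)]
Since $u\ge M\ge Cp$, we have $\Lambda_2\le2\ln(u/p)$. Claim~\ref{c:frob} with $j=\lceil p/\ln(u/p)\rceil$ gives $\Pr[F>V]\le16\delta^2$, using independence $O(1+p/\Lambda_2)$. We show that independence $O(1+p/\Lambda_1)$ provides the set $S$ of Claim~\ref{c:good}, except with probability $\delta^2$. The failure probability is then at most $\delta/2+17\delta^2\le\delta$. Note that $m=(p^2/M)e^{2L_1}\le pe^{2L_1}$.

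Suppose that $u/p^2\ge\eps m/p$. Then $\Lambda_1\le2\ln(u/p^2)$, $m\le e^p(u/p^2)^2$ and $T\ge\eta\eps m\ge2p$. Apply Claim~\ref{c:load}(ii) with $d=4+2\lceil3p/\ln(u/p^2)\rceil\le p$. It shows that $S=\emptyset$ works, except with probability $\delta^2$.

Otherwise $\Lambda_1\le2L_1$. Let
\[
\ell=\Big\lceil\frac{4\ln m}{L_1}\Big\rceil\le9+\frac{4\ln p}{L_1}\;,\qquad R=\Big\lceil\frac{8p}{\ell L_1}\Big\rceil\;.
\]
We have $u/p\ge C\max\{1,p/L_1^2\}\ge C\sqrt p/L_1$, so $\ell\le T/2$. Also $(R-1)\ell\le8p/L_1\le\sqrt u/2$ and $R\ell\le9+12p/L_1$. Finally $2\mu/T=2e^{-L_1}/\eta\le e^{-L_1/2}$ and $m\le e^{\ell L_1/4}$. So the exceptional probability in Claim~\ref{c:load}(i) is at most $e^{-R\ell L_1/4}\le\delta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:upper}(c),(d)]
For (c), combine Claim~\ref{c:frob} for $j=d/4$, Claim~\ref{c:load}(ii), and Claim~\ref{c:good} for $S=\emptyset$. The failure probability is at most $\delta/2+8\delta^2+9(p^3/u)^{d/2}\le\delta$.

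For (d), let $Y=\sum_b(W_b(\emptyset)-\mu)^2$. Pairwise independence gives $\E Y\le k$. We have $F\le k^2/m+Y$ and $\max_bW_b(\emptyset)\le\mu+\sqrt Y$. By the Hanson--Wright inequality,
\[
\Pr_\sigma[|X(a)|\ge u]\le2\exp\big(-\Omega(\min\{M,\,u^2/Y,\,u/\sqrt Y\})\big)\le\delta/2+O(Y/u^2)\;.
\]
The expectation of the last term is $O(k/u^2)=O(1/(\eps u))$, which is at most $\delta/2$.
\end{proof}

\subsection{Lower Bounding \texorpdfstring{$P_d(\nu)$}{the Failure Probability}}

It remains to prove Lemma~\ref{l:lower}. A function on $\Z_g^N$ has \emph{degree at most $d$} if it is a sum of functions of at most $d$ coordinates each. For such a real function, hypercontractivity gives
\begin{equation}\label{eq:hyper}
\|f\|_2\le(4g)^{d/2}\|f\|_1
\end{equation}
under the uniform distribution \cite[Theorems 9.22 and 10.22]{OD14}. For a distribution $Q$ on $\Z_g^N$, let $\Delta_d(Q)^2=\sum_\chi|\E_Q\chi|^2$. The sum is over the characters that depend on at most $d$ coordinates, including the trivial one.

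\begin{lemma}[cf.~\cite{OZ18}]\label{l:plant}
For every $Q$ there is a $d$-independent distribution $Q'$ on $\Z_g^N$ with $Q'\ge\beta Q$ pointwise, where $\beta=(4g)^{-d/2}/\Delta_d(Q)$.
\end{lemma}

\begin{proof}
For real $f$ of degree at most $d$, Cauchy--Schwarz and \eqref{eq:hyper} give $|\E_Qf|\le\Delta_d(Q)\|f\|_2\le\|f\|_1/\beta$. By the Hahn--Banach theorem there is a real function $\psi$ with $|\psi|\le1/\beta$ and $\E[\psi f]=\E_Qf$ for all such $f$, where $\E$ is the uniform average. Let $Q'(z)=\beta Q(z)+(1-\beta\psi(z))g^{-N}\ge\beta Q(z)$. Then $\sum_zQ'(z)f(z)=\E f$ for all $f$ of degree at most $d$. So $Q'$ is a probability distribution, and it is $d$-independent.
\end{proof}

We refer to this as \emph{planting $Q$ with weight $\beta$}. If $Q$ consists of $N$ independent signs of mean $\rho$, and $\rho^2N\ge d$, then $\Delta_d(Q)^2=\sum_{i\le d}\binom Ni\rho^{2i}\le(e\rho^2N/d)^d$. So in this case
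\begin{equation}\label{eq:bias}
\beta\ge\big(d/(8e\rho^2N)\big)^{d/2}\;.
\end{equation}
In every construction below there are $k\ge\nu^{-2}$ keys, and all entries of the input are equal.

\begin{proof}[Proof of Lemma~\ref{l:lower}(a)]
Let $k$ be even, let $x$ be the unit vector with entries $k^{-1/2}$, and start from a fully random $A$. Write $(Ax)_b=G_b+G'_b$, where $G_b$ comes from the first $k/2$ columns and $G'_b$ from the others. Let $\omega\in\{-1,1\}^m$ be uniform and let $\xi\in\{-1,1\}^m$ be $(d/2)$-independent, with $A,\omega,\xi$ independent. Obtain $A'$ by multiplying the first half of row $b$ by $\omega_b$, and the second half by $\omega_b\xi_b\operatorname{sgn}(G_bG'_b)$, where $\operatorname{sgn}0=1$.

Given $A$ and any $d$ of its non-zero entries, at most $d/2$ rows contain chosen entries from both halves. The multipliers of the half-rows that contain chosen entries are therefore independent and uniform. So the buckets and signs of $A'$ are jointly $d$-independent. Moreover
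\[
\|A'x\|_2^2=\sum_b\big(G_b^2+G_b'^2+2\xi_b|G_bG'_b|\big)\;.
\]
Choose $\xi$ by planting independent signs of mean $\rho=\pi\eps<1$. By \eqref{eq:bias}, the weight is at least $(d/(16e\pi^2M))^{d/4}$.

As $k\to\infty$, the $2m$ variables $G_b,G'_b$ converge jointly in distribution to independent $N(0,\frac1{2m})$ variables. In this limit, and under the planted distribution, the $m$ summands are independent. Each has mean $(1+2\rho/\pi)/m=(1+2\eps)/m$ and second moment at most $8/m^2$. Their sum exceeds $1+\eps$ with probability at least $1-8/M\ge3/4$. For each $\xi$ this event is open, so its probability is at least $1/2$ for all large $k$. Multiplying by the weight proves the bound.
\end{proof}

The same proof works for the block construction of \cite{KN14} with any number $s\mid m$ of non-zeros per column, when one $d$-independent function gives the position and sign for each column and block. The case $s=m$ is the dense sign matrix of \cite{CW09}.

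\begin{proof}[Proof of Lemma~\ref{l:lower}(b)]
Take $k\ge16\eps m$ and the same $x$. Choose $\sigma$ by planting independent signs of mean $\rho=4\sqrt{\eps m/k}$. The weight is at least $(d/(128e\eps m))^{d/2}$. Under the planted distribution $\sum_i\sigma_ix_i$ has mean $4\sqrt{\eps m}$ and variance at most $1$. So it is at least $2\sqrt{\eps m}$ with probability at least $3/4$. In \eqref{eq:split} we have $\E[X_0^2\mid\sigma]\le2/m$, so $|X_0|\le\eps$ with probability at least $3/4$. When both events occur, $X(x)\ge3\eps-1/m\ge\eps$.
\end{proof}

\paragraph{Merging Buckets.}
For parts (c) and (d), fix disjoint \emph{groups} of $g$ buckets, and identify each group with $\Z_g$. Hash the keys fully at random. For each key that lands in a group, remember the group and forget its \emph{offset} within it. We call the resulting information the \emph{layout}. Given the layout, draw the offsets again from a $d$-independent distribution. The resulting $h$ is $d$-independent, even if that distribution depends on the layout.

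The input is the all-ones vector $a\in\R^k$, and $X(a)\ge v:=\eps k$ is a failure. Let $c_0=2^{-10}$. Every polynomial $Y$ of degree at most $2$ in uniform signs with $\E Y=0$ satisfies
\begin{equation}\label{eq:anti}
\Pr[Y\ge c_0\|Y\|_2]\ge c_0\;.
\end{equation}
Indeed, \eqref{eq:hyper} gives $\E\max\{Y,0\}=\|Y\|_1/2\ge\|Y\|_2/16$, and we apply the Paley--Zygmund inequality to $\max\{Y,0\}$.

\begin{proof}[Proof of Lemma~\ref{l:lower}(c)]
Let $t=\lceil6d/c_0^2\rceil$ and $k=\lceil(u+2td)/\eps\rceil$, so that $v=O(u+d^2)$. Use a single group of $g=\lceil\eps m/d\rceil$ buckets. The number $N$ of keys in it has mean $n_0=kg/m\in[v/d,\,2v/d]$, and $n_0\ge2t$. By Chebyshev's inequality, $n_0/2\le N\le2n_0$ with probability at least $1/2$. For such a layout, plant the distribution in which all offsets are zero. It has $\Delta_d(Q)^2\le(egN/d)^d$, so the weight is at least $(16eg^2v/d^2)^{-d/2}$.

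In the planted case the $N$ keys share a bucket. Split them into $t$ parts of size at least $N/(2t)$. Apply \eqref{eq:anti} to the sum of the signs in each part, and to the total contribution of the other buckets. With probability at least $c_0^{t+1}$, all $t+1$ events occur, and then
\[
X(a)\ge\Big(tc_0\sqrt{N/(2t)}\Big)^2-N\ge2dN\ge v\;.
\]
The failure probability is thus at least $\frac12c_0^{t+1}(16eg^2v/d^2)^{-d/2}$, which is of the claimed form.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lower}(d)]
Let $B=16/c_0^2$. If $\eps^2>1/(2B)$, then (d) follows from (c) after decreasing $c$. Otherwise let
\[
g=\lceil BM/d\rceil\;,\qquad R=\lfloor m/(gd)\rfloor\ge1\;,\qquad k=\lceil(u+d)/\eps\rceil\;,\qquad n_0=kg/m\;,\qquad\lambda=n_0\sqrt R\;.
\]
Then $d\le v\le2(u+d)$ and $Bv^2/(2d^2)\le\lambda^2\le2Bv^2/d^2$. Form $d$ \emph{clusters}, each consisting of $R$ groups of $g$ buckets. Given the layout, we plant the distribution $Q$ in which every group independently picks a uniform offset and gives it to all of its keys.

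We first bound the weight. Index the characters by assigning an element of $\Z_g$ to each key that lies in a group. Then $\E_Q\chi$ is $1$ if these elements sum to zero in every group, and is $0$ otherwise. In the former case no group contains exactly one key of the support of $\chi$. So $\Delta_d(Q)^2\le g^dJ$, where $J$ counts the sets of at most $d$ keys that lie in groups and meet no group in exactly one key. Averaging over the layout, and writing $[z^i]$ for the coefficient of $z^i$,
\[
\E J\le\sum_{i\le d}[z^i]\big(e^{n_0z}-n_0z\big)^{Rd}\le\lambda^d\big(e^{1/\sqrt R}-1/\sqrt R\big)^{Rd}\le(e\lambda)^d\;.
\]
Here we evaluated the series at $z=1/\lambda\le1$, and used $e^y-y\le1+y^2$ on $[0,1]$. With probability at least $3/4$ we therefore have $J\le4(e\lambda)^d$, and the weight is then at least $\frac12(4eg^2\lambda)^{-d/2}$.

Next let $Y_i$ be the number of unordered pairs of keys that share a group of the $i$th cluster. Its mean is $\binom k2R(g/m)^2\in[\lambda^2/4,\,\lambda^2/2]$. Its variance is at most $\E Y_i+k^3R(g/m)^3\le2\lambda^3$. So $\Pr[Y_i<\lambda^2/8]\le128/\lambda\le1/10$. By Markov's inequality, with probability at least $4/5$ at least half of the clusters have $Y_i\ge\lambda^2/8$.

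With probability at least $1/2$ the layout has both properties. In the planted case, the contribution of the $i$th cluster to $X(a)$ is a quadratic form in the signs with mean zero and $2$-norm $2\sqrt{Y_i}$. Apply \eqref{eq:anti} to each cluster, and to the total contribution of the remaining buckets. With probability at least $c_0^{d+1}$,
\[
X(a)\ge c_0\cdot\frac d2\cdot\frac{\lambda}{\sqrt2}\ge\frac{c_0\sqrt B}{4}\,v=v\;.
\]
The failure probability is thus at least $\frac14c_0^{d+1}(4eg^2\lambda)^{-d/2}$. Since $g=O(M/d)$ and $\lambda=O(1+u/d)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lower}(e)]
Let $g=\lfloor1/(4\eps^2)\rfloor\le m/2$. With probability $\beta$, pick $g$ buckets uniformly and hash the keys into them fully at random. Otherwise pick a uniform $h$ with exactly $k/m$ keys in every bucket. Two keys collide with probability $1/g$ in the first case. In the second they collide with probability $1/m-\gamma$, where $\gamma=\frac{m-1}{m(k-1)}\in[\frac1{2k},\frac1m]$. Setting
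\[
\beta=\frac{\gamma}{1/g-1/m+\gamma}\in\Big[\frac g{2k},\,1\Big]
\]
makes the overall collision probability $1/m$. The distribution is invariant under permutations of the buckets, so it is $2$-independent.

In the first case at least $k^2/g-k\ge k^2/(2g)$ ordered pairs collide. For the unit vector $x$ with equal entries this gives $\E_\sigma X(x)^2\ge1/g\ge4\eps^2$. Bonami's inequality gives $\E_\sigma X(x)^4\le81(\E_\sigma X(x)^2)^2$ \cite[Section 9.1]{OD14}. By the Paley--Zygmund inequality, $|X(x)|\ge\eps$ with probability at least $1/144$. So the failure probability is at least $\beta/144=\Omega(1/(\eps^2k))$.
\end{proof}

\end{document}
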